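# The Value of Each Adjustment in Lumpy Capacity Investment with Demand Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many opportunities to adjust capacity a learning firm needs. The firm chooses from a finite menu of capacity configurations for $T$ periods, observes i.i.d. demand from an exponential family of any dimension, and may adjust at most $K$ times. We assume that the prior density is Lipschitz with compact support, that ties between configurations occur and are nondegenerate, that the initial configuration is never optimal, and that adjustment costs do not grow with $T$. Let $L_j$ be the $j$-fold iterated logarithm of $T$. We prove that, for every fixed $K\ge3$, the optimal Bayes regret is
$$\Gamma L_1\big(L_2+\tfrac12L_3+L_{K-1}+O(1)\big),$$
with an explicit constant $\Gamma$. Thus the fourth adjustment asymptotically halves the regret, and no fixed number of further adjustments improves the leading term. A policy that demands stronger evidence as its opportunities run out attains this formula. With one, two, and unlimited adjustments, the regret has order $T^{1/3}$, $\log^2T$, and $\log T$, respectively. For one-parameter demand, we also show that timing a single adjustment by a threshold rule raises the regret to order $\sqrt T$.

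*Subject classifications:* capacity investment; demand learning; limited adjustments; Bayes regret; sequential analysis.

## 1. Introduction

Capacity usually comes in lumps such as machines, lines, and plants. A firm that is still learning its demand may be unable to tell for a long time which of two configurations is better. If it can change capacity only a few times, it must weigh the cost of waiting against the risk of spending an opportunity on a chance fluctuation.

Qi, Ahn, and Sinha (2017) formulate this problem with managerial hurdles that make repeated adjustments difficult. They analyze two extremes, a single adjustment and unlimited adjustments, and note that most firms lie in between. They show that the optimal single-adjustment policy need not be monotone in the firm's belief. For each extreme they give a heuristic, and the two heuristics have regret bounds of the same order. Their results leave open what each adjustment opportunity is worth, and whether the non-monotonicity matters for profit.

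We answer both questions for lumpy capacity, stationary and fully observed demand, and a long horizon. Under the smoothness and nondegeneracy assumptions of Section 3, the optimal Bayes regret is as follows.

| Adjustments allowed | Optimal regret |
|---|---|
| One | $\asymp T^{1/3}$ |
| Two | $\asymp\log^2T$ |
| Three | $\sim2\Gamma\log T\log\log T$ |
| Four, or any larger fixed number | $\sim\Gamma\log T\log\log T$ |
| Unlimited | $\asymp\log T$ |

Our main result concerns three or more adjustments. The benefit of flexibility saturates at four, regardless of the number of configurations, resources, or unknown parameters. It saturates at a level that exceeds the unlimited-adjustment regret by an unbounded factor.

We compute the regret to within $O(\log T)$, which is precise enough to price every later opportunity. For each $K\ge4$, the $K$th adjustment is asymptotically worth $\Gamma\log T$ times the $(K-2)$-fold iterated logarithm of $T$. The lower bound covers all policies, including those with data-dependent adjustment times.

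The non-monotonicity also matters. With one-parameter demand and a single adjustment, threshold timing forces regret of order $\sqrt T$ rather than $T^{1/3}$.

Section 2 reviews related work. Section 3 presents the model and the main theorem. Sections 4 and 5 treat single and multiple adjustments, and Section 6 concludes. Proofs are in the supplement that follows.

## 2. Literature Review

Eberly and Van Mieghem (1997) establish control band policies for costly reversible investment. Qi, Ahn, and Sinha (2017) add demand learning and managerial hurdles. We use their operating model with discrete capacity and a continuum of demand types, and allow several resources. They scale market size and compare with a deterministic bound, whereas we scale the horizon and compare with a firm that knows the demand distribution. The two sets of rates are therefore not directly comparable.

A second stream studies learning with few changes of decision. With finitely many demand hypotheses and $m$ price changes, Cheung, Simchi-Levi, and Wang (2017) obtain regret of the order of the $m$-fold iterated logarithm. Chen, Chao, and Wang (2020) obtain polynomial rates for pricing and inventory control, as do Simchi-Levi and Xu (2019) for bandits. Altschuler and Talwar (2018) characterize adversarial learning with a switching budget. Jacquillat and Li (2024) study a few rounds of irreversible facility openings, and Nguyen (2026) considers Bayesian efficiency under adjustment costs. An iterated-logarithm hierarchy appears in our formula too, but for $K\ge4$ it lies beneath a larger term that no fixed budget removes.

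The closest work is in sequential analysis. The exponent $1/3$ for one terminal choice between two actions goes back to Chernoff (1961). The order $\log^2T$ is known for Anscombe's problem (Chernoff and Petkau 1981) and for Bayesian bandits (Lai 1987). The order $\log T$ is the sum of the classical $1/t$ risks of two-action problems. Our results for $K=1,2,\infty$ adapt these phenomena to general menus.

Farrell (1964) and Robbins and Siegmund (1974) found iterated logarithms in the sample sizes of tests of power one. Darling and Erdős (1956) found the size of the largest standardized partial sum. Our lower bound uses mixture likelihood ratios in the manner of Robbins and Siegmund, and a pathwise bound on Bayes risk in the spirit of Lerche (1986). To our knowledge, the expansion for $K\ge3$ and the saturation at four are new even for two competing configurations and normal demand.

## 3. General Model

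The firm has a finite menu $\mathcal A$ of configurations and starts with $a_0\in\mathcal A$. Demands $D_1,D_2,\dots$, possibly vectors, are fully observed. Given $\theta$, they are i.i.d. from a minimal exponential family with density $\exp\{\theta\cdot X(D)-\psi(\theta)\}$ relative to a fixed measure. The natural parameter space $\Omega\subseteq\mathbb R^d$ is open. The prior has a density $\rho$ that is Lipschitz on $\mathbb R^d$ and has compact support $\Theta\subset\Omega$.

Configuration $a$ earns expected operating profit $h_a(\theta)$ per period, a smooth function on $\Omega$. In the single-resource model with outsourcing,
$$h_a(\theta)=E_\theta\big[pD-c_1(D-a)^+-c_0a\big].\tag{1}$$
Write $g_{ab}=h_a-h_b$, and call $G_a=\max_bh_b-h_a$ the *gap* of $a$. Let $G\le G'$ be the second and third smallest gaps.

At time $t=0,\dots,T-1$, having seen $t$ demands, the firm chooses the configuration $\mu_t$ for period $t+1$. Every change of configuration is an adjustment. The $\eta$th adjustment costs between $0$ and $c_a+\Delta\eta$, where $c_a$ and the hurdle parameter $\Delta$ are fixed. Define
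$$R_K(T)=\inf E\Big[\sum_{t=0}^{T-1}G_{\mu_t}(\theta)+\text{adjustment costs}\Big],$$
where the infimum is over policies with at most $K$ adjustments on every path. We allow $K=\infty$.

**Assumption 1 (Nondegenerate ties).** At every $\theta\in\Theta$, if distinct $a,b$ are optimal, then $\nabla g_{ab}\ne0$. If distinct $a,b,c$ are optimal, then $\nabla g_{ab}$ and $\nabla g_{ac}$ are linearly independent.

**Assumption 2 (Need to adjust and to learn).** The configuration $a_0$ is optimal nowhere on $\Theta$. At some point with $\rho>0$, exactly two configurations are optimal.

Both assumptions hold throughout. Let $I=\nabla^2\psi$ be the Fisher information and put $\sigma_{ab}^2=\nabla g_{ab}^\top I^{-1}\nabla g_{ab}$. Let $\mathcal B_{ab}\subset\Theta$ be the set where exactly $a$ and $b$ are optimal. Define
$$\Gamma=\sum_{\{a,b\}}\int_{\mathcal B_{ab}}\frac{\rho\,\sigma_{ab}^2}{|\nabla g_{ab}|}\,d\mathcal H^{d-1}\in(0,\infty),\tag{2}$$
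where $\mathcal H^{d-1}$ is surface measure, or counting measure if $d=1$. This constant is the prior density of near ties, weighted by the noise in comparing the tied configurations.

We write $L_1=\log T$ and $L_{j+1}=\log L_j$, and abbreviate $L=L_1$ and $\ell=L_2$.

**Theorem 1 (Optimal regret for each adjustment budget).** *Under Assumptions 1 and 2, for every fixed $K\ge3$,*
$$R_K(T)=\Gamma L_1\big(L_2+\tfrac12L_3+L_{K-1}\big)+O(L_1)\qquad(T\to\infty).\tag{3}$$
*Moreover, $R_1(T)\asymp T^{1/3}$, $R_2(T)\asymp L_1^2$, and $R_\infty(T)\asymp L_1$. The implied constants depend on the model and on $K$.*

The theorem combines Propositions 1, 3, 4, and 5 below. Comparing (3) at different budgets gives the value of each opportunity.

**Corollary 1 (Value of each adjustment).** *We have $R_3/R_4\to2$. For every fixed $K\ge4$, $R_K/R_4\to1$ and*
$$R_{K-1}(T)-R_K(T)\sim\Gamma L_1L_{K-2}.$$

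Two examples illustrate Assumption 1.

**Poisson demand.** In (1), let capacity be integer and demand be Poisson with mean $\lambda$. Then $h_k-h_{k-1}=c_1P_\lambda(D\ge k)-c_0$ strictly decreases in $k$ and has positive derivative in $\lambda$. Hence Assumption 1 holds. If $\lambda_k$ is the zero of this difference and $\tilde\rho$ is the prior density of $\lambda$, then
$$\Gamma=c_1\sum_k\tilde\rho(\lambda_k)\,\lambda_k\,P_{\lambda_k}(D=k-1).$$

**Unrestricted demand on a finite set.** Take any number of products and resources and any profit function. Each $h_a$ is affine in the demand probabilities. If Assumption 1 fails, one of the tied profit functions is a convex combination of the others. The assumption therefore holds whenever each configuration that is optimal somewhere on $\Theta$ is uniquely optimal for some distribution.

## 4. Capacity Investment with a Single Adjustment Opportunity

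With one opportunity, the firm should commit early when the best configuration is clear and wait when two configurations are close.

**Proposition 1 (Asymptotic regret: Single adjustment).** $R_1(T)\asymp T^{1/3}$.

Now let $d=1$. The posterior is then stochastically increasing in $\sum_{i\le t}X(D_i)$. A *threshold policy* makes its single adjustment when this sum first enters a prescribed upper half-line. The half-line may depend on $t$ and $T$ and may be empty or all of $\mathbb R$. The target capacity is unrestricted.

**Proposition 2 (Cost of monotonicity).** *If $d=1$, the optimal regret among threshold policies is of order $\sqrt T$.*

Suppose the menu consists of capacity levels and $a_0$ is the lowest. A single-adjustment policy whose capacity decision is nondecreasing in the belief is then a threshold policy. For all large $T$, no such policy is optimal, and its regret exceeds the optimum by a factor of order at least $T^{1/6}$. A monotone policy that waits near a tie must also wait at all lower beliefs, including those at which the best level is already clear.

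## 5. Capacity Investment with Multiple Adjustment Opportunities

### 5.1. Near-Optimal Policy and Performance Evaluation

Fix a compact convex neighborhood $\Theta'\subset\Omega$ of $\Theta$. Let $\bar X_t$ be the average of $X(D_1),\dots,X(D_t)$. Let $\hat\theta_t$ solve $\nabla\psi(\hat\theta_t)=\bar X_t$ in $\Theta'$, and let it be a fixed point of $\Theta$ if there is no such solution. Denote by $\hat a_t,\hat G_t,\hat G'_t$ the best configuration and the gaps $G,G'$ at $\hat\theta_t$. Ties are broken by a fixed rule.

Choose $\sigma_{\min}>0$ below the minimum of $\sigma_{ab}$ over all ties for the optimum in $\Theta$. For a sufficiently large constant $A$, define
$$Z_t^{ab}=\frac{\sqrt t\,g_{ab}(\hat\theta_t)}{\max\{\sigma_{ab}(\hat\theta_t),\sigma_{\min}\}},\qquad r_t=\sqrt{\frac{AL}t}.$$
For $j\ge2$, define
$$\beta_j=L_2+\tfrac12L_3+L_j,\qquad z_j=\sqrt{2\beta_j}.$$
The firm acts only at *review times*. The first is $1$, and the review after $t$ is $t^+=\lceil(1+1/\ell)t\rceil$.

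**Table 1. The graded-evidence policy for $K\ge2$ adjustments**

| Step | Rule |
|---|---|
| 1 | At the first review $\tau_1$ with $\hat G'_t>2\ell/\sqrt t$ or $t\ge L^3$, spend one opportunity to move to $\hat a_t$. Omit this step if $K=2$. |
| 2 | At the first review $\tau_2$ with $t\ge L$ and $\hat G'_t>r_t$, fix the two best estimated configurations as the *shortlist*. If the current configuration is not on it, move to $\hat a_t$. Call this move a *correction*. |
| 3 | At each review $t\ge\tau_2$, let $a$ be the current configuration, $b$ the other shortlisted one, and $j$ the number of opportunities left. Move to $b$ if $j\ge2$ and $Z_t^{ba}\ge z_j$, or if $j=1$ and $g_{ba}(\hat\theta_t)>r_t$. |

For large $T$ we have $\tau_1\le\tau_2$, and at most one move occurs per review. The policy uses the prior only through its support.

**Proposition 3 (Asymptotic regret: Graded-evidence policy).** *The policy has regret $O(L^2)$ if $K=2$. For fixed $K\ge3$, its regret is at most $\Gamma L\beta_{K-1}+O(L)$.*

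The thresholds have a simple interpretation. Suppose the two best configurations differ by a small standardized amount $u$. A firm holding the wrong one waits about $2\beta_j/u^2$ periods, at a cost proportional to $|u|$ per period. Integrating over $T^{-1/2}<u<1$ gives $L\beta_j$.

The part $L_2+\frac12L_3$ of $\beta_j$ matches the largest chance fluctuation of $Z^2/2$ over the horizon. The extra $L_j$ reduces the probability of a wasted adjustment to order $1/L_{j-1}$. This just offsets the extra $L_{j-1}$ that the firm pays with one opportunity fewer.

### 5.2. Lower Bound for All Policies

**Proposition 4 (Lower bound).** *We have $R_2(T)\ge cL^2$ for some $c>0$ and all large $T$. For fixed $K\ge3$, $R_K(T)\ge\Gamma L\beta_{K-1}-O(L)$.*

The proof is an induction on the remaining opportunities. It compares the cost of waiting, plus the cost of continuing with one opportunity fewer, with a mixture of likelihood ratios. The mixture is a martingale, so the timing of the next adjustment cannot change its mean.

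Finally, a linear hurdle without a cap is much less costly than any fixed cap.

**Proposition 5 (Asymptotic regret: No cap).** *For every fixed $\Delta\ge0$, $R_\infty(T)\asymp L$.*

## 6. Conclusions

With lumpy capacity and a smooth prior, the second and third opportunities each improve the order of the optimal regret. The fourth halves it, and each later one improves only a lower-order term. A near-optimal firm demands stronger evidence as its opportunities run out.

These results are asymptotic. Iterated logarithms grow slowly, so the fine terms in (3) describe the structure of the problem and should not be read as numerical approximations for short horizons. We have not treated censored demand, product life cycles, or investment costs that grow with the horizon.

---

## Supplement: Proofs

Throughout, $T$ is large, and $c,C$ denote positive constants that depend only on the model and $K$. For fixed $K$, adjustment costs are bounded, so we omit them except in Proposition 5. Conditioning on the random seed reduces lower bounds to deterministic policies.

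## EC.1. Preliminaries

**Lemma EC.1 (Near ties).** *For $x,y>0$, the subsets $\{G\le x\}$ and $\{G\le x,\ G'\le y\}$ of $\Theta$ have volumes at most $Cx$ and $Cxy$, respectively.*

*Proof.* Since $G\le G'$, we may assume $x\le y$. By compactness, it suffices to work near one point of $\Theta$. Configurations that are not optimal at this point have gaps at least $c$ nearby.

If $x<c$, then $G\le x$ forces $|g_{ab}|\le x$ for two configurations optimal at the point. If also $y<c$, the second event forces $|g_{ab}|\le x$ and $|g_{ab'}|\le y$ for three such configurations $a,b,b'$. By Assumption 1, these functions can be used as local coordinates, which gives both bounds. The first bound is trivial when $x\ge c$, and the second follows from the first when $y\ge c$. ∎

Put $Y=\min(TG,1/G)$. Since $\rho$ and the gaps are bounded, summing over dyadic ranges gives, for $s\ge1$ and $n\ge2$,
$$E\frac1{G'}\le C,\qquad E\min\Big(n,\frac s{G'^2}\Big)\le Cs\log n,\qquad EY\le CL,\qquad E[Y;G'\le y]\le CyL.\tag{EC.1}$$
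Likewise $Ee^{-ctG^2}\le C/\sqrt t$.

Let $e_t=\max_{a,b}|g_{ab}(\hat\theta_t)-g_{ab}(\theta)|$. This error is bounded and is at most $C|\bar X_t-\nabla\psi(\theta)|$. Chernoff's bound gives, uniformly on $\Theta$,
$$P_\theta(e_t\ge x)\le Ce^{-ctx^2}.\tag{EC.2}$$
Each of $|\hat G_t-G|$, $|\hat G_t'-G'|$, and $G_{\hat a_t}$ is at most $e_t$.

If $\hat a_t=b$ is not optimal and $\hat G_t\ge q\ge0$, then $e_t\ge G_b+q$ and $G_b\ge G$. Using $G_be^{-ctG_b^2}\le Ct^{-1/2}e^{-ctG^2/2}$, we obtain
$$E[G_{\hat a_t};\hat G_t\ge q]\le\frac Cte^{-ctq^2},\qquad P(G_{\hat a_t}>0)\le\frac C{\sqrt t}.\tag{EC.3}$$

We next reduce the problem to lines that cross the ties. Let $\gamma$ be the measure on $\bigcup\mathcal B_{ab}$ whose density is the integrand in (2). For $\zeta\in\mathcal B_{ab}$, put
$$\sigma=\sigma_{ab}(\zeta),\qquad v=I(\zeta)^{-1}\nabla g_{ab}(\zeta)/\sigma.$$
Then $v^\top Iv=1$ and $\nabla g_{ab}\cdot v=\sigma$ at $\zeta$. Let $\mathcal B^*$ consist of those $\zeta$ with $G'(\zeta)\ge1/L$ and $\rho(\zeta)\ge1/L$, and put $\bar u=L^{-3}$.

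**Lemma EC.2 (Coordinates near ties).**

*(i) The map $(\zeta,u)\mapsto\theta=\zeta+uv$ is one-to-one from $\mathcal B^*\times[-\bar u,\bar u]$ onto a set $\mathcal U\subset\Theta$. At $\theta$, the two best configurations are $a$ and $b$, and*
$$g_{ab}(\theta)=\sigma u(1+O(u)),\qquad G'(\theta)\ge\frac1{2L},\qquad\rho(\theta)\,d\theta=(1+O(1/L))\,\sigma^{-1}du\,\gamma(d\zeta).$$

*(ii) $\gamma(\mathcal B^*)\ge\Gamma-C/L$ and $E[Y;\theta\notin\mathcal U]\le C\ell$.*

*Proof.* (i) The subset of $\Theta$ where both $a$ and $b$ are optimal is compact. It lies in a smooth hypersurface on which $g_{ab}=0$, and $v$ is transversal to that hypersurface. Hence $(\zeta,u)$ are smooth coordinates on a fixed neighborhood of this subset, with Jacobian $(1+O(u))\sigma/|\nabla g_{ab}|$. The estimates follow because $\rho$ and all gaps change by $O(L^{-3})$ along each segment. Images for different pairs are disjoint because their two best configurations differ.

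(ii) The coordinates in Lemma EC.1 show that the ties with $G'<1/L$ have surface measure $O(1/L)$. The ties with $\rho<1/L$ have $\gamma$-measure $O(1/L)$. This proves the first claim.

A point with $G\le c\bar u$, $G'\ge2/L$, and $\rho\ge2/L$ has coordinates in $\mathcal B^*\times[-\bar u,\bar u]$. By Lemma EC.1, violations of these three conditions contribute $O(\ell)$, $O(1)$, and $O(1)$, respectively, to $EY$. ∎

For fixed $\zeta\in\mathcal B^*$, write $P_u$ for the law at $\zeta+uv$, and put $S_t=t\,v\cdot(\bar X_t-\nabla\psi(\zeta))$. The likelihood ratio $\Lambda_t(u)$ of $P_u$ to $P_0$ satisfies, uniformly in $\zeta$,
$$\log\Lambda_t(u)=uS_t-tu^2/2+O(t|u|^3),\qquad\log\Lambda_t(u)\le uS_t.\tag{EC.4}$$
By Pinsker's inequality, any event $H$ determined by $t$ observations satisfies
$$|P_u(H)-P_0(H)|\le|u|\sqrt t.\tag{EC.5}$$

For a given policy, let $Q(\zeta)=\sigma^{-1}\int_{-\bar u}^{\bar u}E_u[\sum_tG_{\mu_t}]\,du$. Lemma EC.2 gives
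$$\text{Bayes regret}\ge(1-C/L)\int_{\mathcal B^*}Q\,d\gamma.\tag{EC.6}$$

Call a configuration, or a period in which it is used, *wrong for $u$* if it is not optimal at $\zeta+uv$. Every configuration is wrong for all $u>0$ or for all $u<0$. A wrong period contributes at least $(1-C/L)|u|$ to the integrand of $Q$. By Assumption 2, a period at $a_0$ contributes at least $c$.

## EC.2. A single adjustment opportunity

**Proof of Proposition 1.** Let $t_*$ be the largest power of two not exceeding $T^{2/3}$, and put $q_t=A\sqrt{\log(t_*/t)/t}$. Adjust to $\hat a_t$ at the first power of two with $\hat G_t\ge q_t$. This occurs by time $t_*$. The sums below run over powers of two up to $t_*$.

For large $A$, (EC.3) bounds the loss after the adjustment by
$$CT\sum_tt^{-1}(t/t_*)^2\le CT/t_*.$$
Lemma EC.1 and (EC.2) give $P(\hat G_t<q_t)\le C(q_t+t^{-1/2})$. The expected wait is therefore at most
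$$1+C\sum_t(tq_t+\sqrt t)\le C\sqrt{t_*}.$$
Both terms are $O(T^{1/3})$.

For the lower bound, fix $\zeta\in\mathcal B^*$ and $L^6\le t\le T/2$, and consider $0<u\le1/(10\sqrt t)$. Suppose the firm has adjusted by time $t$ with $P_0$-probability at least $1/2$. By (EC.5), the probabilities of a wrong commitment under $P_u$ and $P_{-u}$ sum to at least $3/10$. Integrating over $u$ gives
$$Q(\zeta)\ge cT/t.\tag{EC.7}$$
Otherwise, the firm is still at $a_0$ with $P_u$-probability at least $2/5$, so $Q(\zeta)\ge c\sqrt t$. Take $t=\lceil T^{2/3}\rceil$ and apply (EC.6). ∎

**Proof of Proposition 2.** Let $t=\lceil\sqrt T\rceil$. Adjusting to $\hat a_t$ at the fixed time $t$ is a threshold policy. By (EC.3), its regret is $O(t+T/t)$.

Conversely, take any threshold policy, with adjustment time $\tau$, and the tie $\zeta$ from Assumption 2. If $P_\zeta(\tau\le t)\ge1/2$, then (EC.6) and (EC.7) give regret at least $cT/t$.

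Suppose instead that $P_\zeta(\tau>t)>1/2$. Since $X(D)$ is stochastically increasing in $\theta$, coupling gives $P_\theta(\tau>t)>1/2$ for every $\theta<\zeta$. These parameters have a fixed positive prior mass, so the regret is at least $ct$. ∎

## EC.3. Multiple adjustment opportunities

### EC.3.1. Proof of Proposition 3

There are at most $CL\ell$ reviews, and $t^+\le2t$. Define two events.

- $\mathcal E_1$: $e_t\le r_t$ for all $t\le T$.
- $\mathcal E_2$: $e_t\le\ell/\sqrt t$ at all reviews, and $|\bar X_t-\nabla\psi(\theta)|\le\ell/\sqrt t$ at all reviews $t\ge L$.

For large $A$, Chernoff and union bounds give $P_\theta(\mathcal E_1^c)\le1/T$ and $P_\theta(\mathcal E_2^c)\le L^{-10}$, uniformly on $\Theta$. The event $\mathcal E_1^c$ costs $O(1)$, so we bound regret on $\mathcal E_1$.

**Part 1: The shortlist, and the case $K=2$.** The inequality $\hat G'_t>r_t$ holds once $G'>2r_t$. Hence $\tau_2\le CL/G'^2$, unless the horizon ends first. The optimal configuration $a$ is shortlisted, since its estimated gap is at most $r_t<\hat G'_t$. Let $b$ be the other member.

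The rule for $j=1$ never moves from $a$ to $b$. The firm therefore has an opportunity left whenever it holds $b$. At reviews $t>4AL/G_b^2$, we have $g_{ab}(\hat\theta_t)>r_t$ and $Z_t^{ab}\ge c\sqrt L>z_2$. At such reviews in Step 3, the firm moves to $a$ or stays there. Thus
$$\text{regret from time }\tau_2\text{ on}\ \le\ CL\min(TG_b,1/G_b).\tag{EC.8}$$

Either $G_b=G$ or $G_b\ge G'$, so the right side is at most $CL(Y+1/G')$. By (EC.1), this quantity and $\min(T,CL/G'^2)$ both have mean $O(L^2)$. This proves the claim for $K=2$. From now on, $K\ge3$.

**Part 2: Losses of order $L$.** On $\mathcal E_2$, we have $\tau_1\le C\min(L^3,\ell^2/G'^2)$, and always $\tau_1\le2L^3$. The periods before $\tau_1$ therefore cost $O(\ell^3)$.

On $\mathcal E_2$, the configuration chosen at $\tau_1$ has gap at most $\ell/\sqrt{\tau_1}$. If the test on $\hat G'$ triggered Step 1, this gap is less than $G'$. Otherwise it is at most $y_0=\ell L^{-3/2}$. The regret between $\tau_1$ and $\tau_2$ is thus at most
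$$CL/G'+(y_0+C\mathbf 1_{\mathcal E_2^c})\min(T,CL/G'^2),$$
which has mean $O(L)$.

By compactness, choose $x_0>0$ such that $\sigma_{ab}(\theta)>\sigma_{\min}$ whenever $a,b$ are the two best configurations at $\theta\in\Theta$ and $G\le x_0$. By (EC.8) and (EC.1), each of the following cases costs $O(L)$ from time $\tau_2$ on.

- If $G_b\ge G'$ or $G_b>x_0$, the regret is at most $CL/G'$.
- If $G_b=G$ and $\mathcal E_2$ fails, the expected regret is at most $CL^{-9}EY$.
- If $G_b<G'$ and a correction occurs on $\mathcal E_2$, the first choice had gap at least $G'$. Hence $G'\le y_0$, and the expected regret is at most $Cy_0L^2$.

Let $\mathcal R$ be the remaining event. On it, $\mathcal E_1$ and $\mathcal E_2$ hold, $G\le x_0$, the shortlist consists of the true best $a$ and second best $b$, and there is no correction. Let $N$ count the times $t\ge\tau_2$ with $\mu_t=b$. It remains to bound $E[GN;\mathcal R]$.

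**Part 3: False alarms.** Fix $\theta$ with $G\le x_0$ and write $Z_t=Z_t^{ab}$. The variable
$$W_t=\sqrt t\,\nabla g_{ab}^\top I^{-1}(\bar X_t-\nabla\psi)/\sigma_{ab},$$
with all coefficients evaluated at $\theta$, is a standardized i.i.d. sum. Its summands have a uniformly bounded exponential moment. On $\mathcal E_2$, at reviews $t\ge L$, we have $|W_t|\le C\ell$, and Taylor expansion gives
$$Z_t=\frac{\sqrt t\,G}{\sigma_{ab}(\theta)}\big(1+O(\ell/\sqrt t)\big)+W_t+O(\ell^2/\sqrt t).\tag{EC.9}$$

Cramér's moderate deviation theorem gives $P(\pm W_t\ge z)\le Ce^{-z^2/2}/z$ for $1\le z\le t^{1/6}$ (Petrov 1975, Chapter VIII). The constant depends only on the exponential moment bound, as follows from exponential tilting and the Berry–Esseen inequality.

Call $Z_t\le-z_j$ at a review $t\ge L$ a *false alarm of level $j$*. The first term in (EC.9) is nonnegative, so
$$P_\theta(Z_t\le-z_j,\ \mathcal E_2)\le\frac{Ce^{-\beta_j}}{\sqrt\ell}=\frac C{L\ell L_{j-1}}.\tag{EC.10}$$
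Let $F_j$ be the event that some false alarm of level $j$ occurs. Summing over reviews gives
$$P_\theta(F_j\cap\mathcal E_2)\le C/L_{j-1}.\tag{EC.11}$$

**Part 4: A rough bound.** Put $t^\circ=4\ell^2/G^2$. On $\mathcal E_2$, we have $Z_t\ge c\ell>z_2$ at all reviews $t\ge t^\circ$. On $\mathcal R$, the firm can hold $b$ with only one opportunity left only if it moved there on a false alarm of level 2. Hence, on $\mathcal R$,
$$N\le2t^\circ+\frac{CL}{G^2}\mathbf 1_{F_2}.\tag{EC.12}$$
Together with (EC.11) and $N\le T$, this gives $G\,E_\theta[N;\mathcal R]\le C\ell^2Y$. By Lemma EC.2(ii), parameters outside $\mathcal U$ contribute $O(\ell^3)$.

**Part 5: The delay near a tie.** Fix $\zeta\in\mathcal B^*$ and $T^{-1/2}\le u\le\bar u$. Let $s$ be the last review not exceeding $(uL)^{-2}$. On $\mathcal E_1$,
$$\tau_2\le CL^3<L^4/2\le s.$$
Let $H_j^b$ be the event that, after the review at $s$, the shortlist is $\{a,b\}$, no correction was made, and the firm holds $b$ with $j$ opportunities left. Define $H_j^a$ in the same way.

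Let $F$ be the event of a false alarm of level $K-1$ in $(s,t^\circ]$. This interval contains $O(\ell^2)$ reviews, so $P_u(F\cap\mathcal E_2)\le C\ell/L$ by (EC.10). Equations (EC.11) and (EC.12) then give
$$E_u[N;\mathcal R\cap(F\cup F_2)]\le C/u^2.$$

Consider $\mathcal R\setminus(F\cup F_2)$. Since $z_{K-1}$ is the smallest threshold, the firm never leaves $a$ after time $s$. If it holds $a$ at $s$, then $N\le s$. Otherwise $H_j^b$ occurs for some $j\ge2$, and
$$N\le\frac2{u^2}+\sum_t(t^+-t)\mathbf 1\{Z_t<z_j\},\tag{EC.13}$$
where the sum runs over reviews in $[u^{-2},t^\circ]$.

For these $t$, let $W'_t$ be the standardized sum of the summands of $W_t$ with indices $s+1,\dots,t$. It is independent of $H_j^b$. Since $s/t\le L^{-2}$, equation (EC.9) gives $Z_t=u\sqrt t+W'_t+O(\ell/L)$ on $\mathcal E_2$. With $\Phi$ the standard normal distribution function, the Berry–Esseen inequality yields
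$$P_u(H_j^b,\ Z_t<z_j,\ \mathcal E_2)\le P_u(H_j^b)\big[\Phi(z_j-u\sqrt t)+C\ell/L\big].$$

The error term contributes at most $Ct^\circ\ell/L\le C/u^2$ to the mean of (EC.13). For the main term, $t^+\le(1+2/\ell)t$ and $\beta_j\le3\ell$ imply
$$\sum_t(t^+-t)\Phi(z_j-u\sqrt t)\le\Big(1+\frac2\ell\Big)\int_0^\infty\Phi(z_j-u\sqrt x)\,dx\le\Big(1+\frac2\ell\Big)\frac{z_j^2+1}{u^2}\le\frac{2\beta_j+C}{u^2}.$$
Therefore
$$u^2E_u[N;\mathcal R]\le C+2\sum_{j=2}^{K-1}\beta_jP_u(H_j^b).\tag{EC.14}$$
The same bound holds under $P_{-u}$, with the roles of $a$ and $b$ exchanged.

**Part 6: Pairing the two sides.** By (EC.5), replacing $P_{\pm u}$ by $P_0$ changes the probability of each event $H_j^a$ or $H_j^b$ by at most $1/L$. Put $H_j=H_j^a\cup H_j^b$.

For $2\le j\le K-2$, the event $H_j$ requires $|Z_t|\ge z_{j+1}$ at some review $t\ge L$. Applying (EC.11) at $\zeta$ in both directions gives $P_0(H_j)\le C/L_j$. The events $H_j$ are disjoint and $\beta_j-\beta_{K-1}\le L_j$, so
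$$\sum_{j=2}^{K-1}\beta_jP_0(H_j)\le\beta_{K-1}+C.$$
Adding the two versions of (EC.14), we obtain
$$E_u[N;\mathcal R]+E_{-u}[N;\mathcal R]\le(2\beta_{K-1}+C)/u^2.$$

The range $|u|<T^{-1/2}$ costs $O(1)$. By Lemma EC.2(i), the rest of $\mathcal U$ costs at most
$$(1+C/L)\,\Gamma\int_{T^{-1/2}}^{\bar u}\frac{2\beta_{K-1}+C}u\,du\le\Gamma L\beta_{K-1}+O(L).\qquad∎$$

### EC.3.2. Proof of Proposition 4

Fix $\zeta\in\mathcal B^*$. For $0<w\le\bar u$ and $1\le n\le T$, define
$$V_j(w,n)=\inf\int_{-w}^w|u|\,E_u[\text{number of periods wrong for }u]\,du.$$
The infimum is over all initial configurations and all $n$-period policies with at most $j$ adjustments.

**Lemma EC.3 (Local lower bound).** *Let $x=\log^+(nw^2)$, so that $x\le L$. Uniformly in $\zeta$, $w$, and $n$,*
$$V_1(w,n)\ge x^2/24,\qquad V_j(w,n)\ge\beta_jx-C_jL\quad\text{for each fixed }j\ge2.$$

*Proof.* By symmetry, suppose the initial configuration is wrong for $u>0$. Let $\tau$ be the first adjustment time, with $\tau=n$ if there is none.

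**One opportunity.** Fix $n^{-1/2}\le u\le w$. Let $y$ be the sum of the expected numbers of wrong periods under $P_u$ and $P_{-u}$. Let $H$ be the event that the firm moves before time $n/2$ to the configuration optimal for $u$. Then
$$y\ge E_u\tau,\qquad y\ge\tfrac n2\big[P_u(H^c)+P_{-u}(H)\big].$$

By Wald's identity, the Kullback–Leibler divergence of $P_u$ from $P_{-u}$ for the data stopped at $\tau$ is at most $3u^2E_u\tau$. The Bretagnolle–Huber inequality states that $P(H^c)+P'(H)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov 2009, Chapter 2). It gives $y\ge\frac n4e^{-3u^2y}$.

With $q=3u^2y$, it follows that $e^{2q}\ge2qe^q\ge nu^2$. Thus $y\ge\log(nu^2)/(6u^2)$. Multiplying by $u$ and integrating gives $V_1\ge x^2/24$.

**Induction hypothesis.** Let $j\ge2$. The bound for $j-1$ implies, for all $w$ and $n$,
$$V_{j-1}(w,n)\ge\beta_jx+\frac{L_{j-1}x^2}{48L}-CL.\tag{EC.15}$$
For $j=2$, this follows from $\beta_2x\le x^2/48+12\beta_2^2$. For $j\ge3$, it follows from $\beta_{j-1}-\beta_j\ge L_{j-1}/2$ and $x\le L$.

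**A martingale.** For a constant $\kappa\ge0$ to be chosen, let $\varphi(y)=0$ for $y\le0$ and
$$\varphi(y)=\big(\beta_j-\kappa+2\log\min(y/L,1)\big)^+\qquad(y>0).$$
This function is nondecreasing and at most $\beta_j\le3\ell$. Put
$$f(u)=\varphi(\log(nu^2))\,\mathbf 1\{u\le w/L\},\qquad M_t=\int_0^wf(u)\Lambda_t(u)\frac{2\,du}u.$$
Under $P_0$, $M_t$ is a martingale. Since $\tau$ is bounded and $\int_0^L\log(L/y)\,dy=L$,
$$E_0M_\tau=M_0=\int_0^{(x-2\ell)^+}\varphi(y)\,dy\ge\beta_jx-(\kappa+3)L.\tag{EC.16}$$

Let $w'=\min(w,L^{-2}\tau^{-1/2})$, with $w'=w$ if $\tau=0$, and let $x'=\log^+(nw'^2/2)$. Define
$$J=\int_0^w\Big(f(u)-\frac{\tau u^2}2\Big)\Lambda_\tau(u)\frac{2\,du}u,$$
$$U=\int_{-w'}^{w'}|u|\,\Lambda_\tau(u)\,E_u[\text{wrong periods from time }\tau\text{ on}\mid D_1,\dots,D_\tau]\,du.$$
The first $\tau$ periods are wrong for $u>0$. Changing measure at $\tau$ shows that the policy's cost is at least
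$$E_0\Big[\tau\int_0^wu\Lambda_\tau(u)\,du+U\Big]=M_0+E_0[U-J].\tag{EC.17}$$
It remains to prove $E_0[U-J]\ge-CL$. Let $\mathcal T=\{|S_\tau|\le\ell^2\sqrt\tau\}$.

**Outside $\mathcal T$.** The integrand of $J$ can be positive only if $u\ge n^{-1/2}$ and $\tau\le6\ell/u^2$. Hence
$$E_0[J;\mathcal T^c]\le3\ell\int_{\{n^{-1/2}\le u\le w\}}P_u(\tau\le6\ell/u^2,\ \mathcal T^c)\frac{2\,du}u.$$
For $t\le6\ell/u^2$, we have $|E_uS_t|\le C\sqrt{\ell t}$. The event in the integral therefore requires $|S_t-E_uS_t|>\ell^2\sqrt t/2$ for some $1\le t\le T$. The exponential maximal inequality on each dyadic block bounds its probability by $CLe^{-c\ell^2}$. Thus $E_0[J;\mathcal T^c]\le1$, while $U\ge0$.

**The continuation cost on $\mathcal T$.** By (EC.4), $\Lambda_\tau(u)=1+O(1/L)$ for $|u|\le w'$. If $x'>0$, then $\tau\le n/2$, so an adjustment has occurred and at least $n/2$ periods remain. Future demands are independent of the past under each $P_u$. Hence $U\ge(1-C/L)V_{j-1}(w',n-\tau)$, and (EC.15) gives
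$$U\ge\beta_jx'+\frac{L_{j-1}x'^2}{48L}-CL.\tag{EC.18}$$
This bound is trivial if $x'=0$.

**The integral $J$ on $\mathcal T$.** We claim, with constants independent of $\kappa$, that
$$J\le\beta_jx'+Ce^{-\kappa}\frac{L_{j-1}x'^2}L+CL.\tag{EC.19}$$
The range $u\le w'$ contributes at most $\beta_jx'+C\ell$. If $w'=w$, the claim follows. Otherwise, substitute $s=u\sqrt\tau$ and $z=S_\tau/\sqrt\tau$, so that $|z|\le\ell^2$. The remaining range is $L^{-2}<s\le w\sqrt\tau$.

If $w\sqrt\tau\le\sqrt L$, then $f$ vanishes unless $s\le L^{-1/2}$. There $\Lambda_\tau\le e^{sz}\le2$, so the remaining range contributes at most $C\ell^2$.

Now suppose $w\sqrt\tau>\sqrt L$. The integrand is negative for $s>\sqrt L$, so we discard that part. For $s\le\sqrt L$, we have
$$f\le\varphi^*:=\varphi(x'+6\ell),\qquad\Lambda_\tau=(1+O(L^{-2}))\,e^{sz-s^2/2}.$$
The remaining contribution is thus at most
$$J^*=\int_{L^{-2}}^{\sqrt L}\Big(\varphi^*+1-\frac{s^2}2\Big)e^{sz-s^2/2}\,\frac{2\,ds}s.$$

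If $z\le\sqrt\ell$, the exponential is at most $\sqrt L$, and $J^*\le C\ell^2\sqrt L$. If $\sqrt\ell<z\le\ell^2$, then for $k=\pm1$,
$$\int_{L^{-2}}^{\sqrt L}s^ke^{-(s-z)^2/2}\,ds=\sqrt{2\pi}\,z^k\big(1+O(z^{-2})\big).$$
To verify this, expand $s^k$ around $z$ on $|s-z|\le z/2$, where the linear term integrates to zero. The rest of the range contributes $O(z^2e^{-z^2/8})$, because $\ell<z^2$. Since $\varphi^*\le3z^2$, we obtain
$$J^*=\frac{2\sqrt{2\pi}}z\,e^{z^2/2}\Big(\varphi^*-\frac{z^2}2+O(1)\Big)\le\frac{Ce^{\varphi^*}}{\sqrt\ell},$$
using $ye^{-y}\le1$. Finally, $e^{\beta_j}=L\sqrt\ell\,L_{j-1}$ gives
$$\frac{e^{\varphi^*}}{\sqrt\ell}\le1+e^{-\kappa}\frac{L_{j-1}(x'+6\ell)^2}L\le2e^{-\kappa}\frac{L_{j-1}x'^2}L+C\ell^2.$$
This proves (EC.19).

Choose $\kappa$ so that the coefficient $Ce^{-\kappa}$ in (EC.19) is at most $1/48$. Then (EC.18) gives $U-J\ge-CL$ on $\mathcal T$. Equations (EC.16) and (EC.17) complete the induction. ∎

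We now account for the adjustment needed to leave $a_0$. Take any policy with $K\ge2$ opportunities. Put $t_0=\lceil L^{12}\rceil$ and $w=L^{-2}t_0^{-1/2}$, and let $H$ be the event that no adjustment occurs before time $t_0$.

If $P_0(H)\ge1/L$, then (EC.5) gives $P_u(H)\ge1/(2L)$ for $|u|\le w$. Hence $Q(\zeta)\ge ct_0w/L\ge cL^3$.

Otherwise, Chebyshev's inequality shows that $H^c\cap\{|S_{t_0}|\le L\sqrt{t_0}\}$ has $P_0$-probability at least $1-2/L$. On this event, at most $K-1$ opportunities remain, and $\Lambda_{t_0}(u)\ge1-C/L$ for $|u|\le w$. Therefore
$$Q(\zeta)\ge(1-C/L)\,V_{K-1}(w,T-t_0).$$

Here $\log((T-t_0)w^2)=L-O(\ell)$. In both cases, Lemma EC.3 yields $Q(\zeta)\ge cL^2$ for $K=2$ and $Q(\zeta)\ge L\beta_{K-1}-CL$ for $K\ge3$, uniformly on $\mathcal B^*$. Equation (EC.6) and Lemma EC.2(ii) finish the proof. ∎

### EC.3.3. Proof of Proposition 5

Move to $\hat a_t$ at each time $t=2^i$. By (EC.3), each of the $O(L)$ resulting blocks has bounded expected operating regret. A move at time $2^i$, for $i\ge1$, requires that the current or the previous estimate be suboptimal, apart from a prior-null set of ties. Its probability is therefore $O(2^{-i/2})$. The expected adjustment cost is at most
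$$C\sum_{i\ge0}\big(c_a+\Delta(i+1)\big)2^{-i/2}<\infty.$$

Conversely, let $L^6\le t<T$ and $0<u\le1/(10\sqrt t)$. By (EC.5), the probabilities that $\mu_t$ is wrong under $P_u$ and $P_{-u}$ sum to at least $4/5$. This period contributes at least $c/t$ to $Q(\zeta)$. Summing over $t$ and applying (EC.6) gives $R_\infty(T)\ge cL$. ∎
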